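\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}

\begin{document}

\title{The Price of Selfish Stackelberg Leadership in General Networks
with Polynomial Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent We consider routing games with splittable flow in which one
selfish player commits to his routes before the others choose theirs.
The price of selfish Stackelberg leadership compares the resulting
social cost with that of simultaneous play. Goldberg and Polpinit
bounded it for two players on parallel links with affine latencies, and
asked how large it can be in general networks.

We answer this question for polynomial latencies with non-negative
coefficients and degree at most $d$. With one follower the worst-case
price is $(1+o(1))d$, and at most $5/4$ when $d=1$. With $k\ge2$
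followers it is exponential in $d$: up to an additive $O(d\min\{k,d\})$
it equals
\[
\Bigl(\tfrac12+\tfrac12\sqrt{k(d+1)/(k+d)}\Bigr)^{d+1},
\]
which for $d\ge2$ is exactly the worst-case price of anarchy with $k$
players. The upper bounds hold in every network, with ties between the
followers' equilibria resolved in the leader's favour. The matching
lower bounds use networks with shared and private links in which no such
ties arise.
\end{abstract}

\section{Introduction}

Suppose that several firms send traffic through a network, some of whose
links are shared and some privately owned. Links slow down as they fill
up, and each firm divides its traffic so as to minimise its own total
delay. Now let one firm announce its routes in advance and keep to them.
It can profit by crowding a shared link, because it knows that a rival
will give way. The rival may lose more than the leader gains.

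Goldberg and Polpinit~\cite{GP} named the resulting factor of increase in
social cost the \emph{price of selfish Stackelberg leadership} (SSL).
The benchmark is the Nash equilibrium of the simultaneous game, so this
price measures the harm done by commitment in a system that is already
selfish. For two players on parallel links with affine latencies they
placed the worst case between $1.057$ and $1.322$. The main question they
left open is whether general networks allow a much larger price,
possibly one that grows with the size of the network.

We show that the answer depends on how many rivals the leader has. A
single follower reroutes his displaced traffic as cheaply as he can, and
this limits the damage. With two followers, the traffic displaced from
the first can displace traffic of the second, which displaces further
traffic of the first, and so on. When latencies are steep, a leader with
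an arbitrarily small share of the flow may find it profitable to start
such a cascade. It can carry the network from a unique and almost optimal
Nash equilibrium to a state that is essentially as inefficient as any
equilibrium with that many followers can be.

\subsection{Summary of results}

Throughout, latencies are polynomials with non-negative coefficients and
degree at most $d$, where $d\ge1$. If the followers have several
equilibria, they play the one that the leader prefers. Let $P(k,d)$ be
the supremum of the price of SSL over all networks with one leader and
$k$ followers. Put
\begin{equation}\label{eq:constants}
\gamma=\sqrt{\frac{k(d+1)}{k+d}},\qquad \rho=\frac{1+\gamma}{2},\qquad
\nu=\gamma\rho,\qquad A=\rho^{d+1}.
\end{equation}
Note that $1\le\nu\le\gamma^2\le\min\{k,d+1\}$.

Our main result, Theorem~\ref{thm:main}, is that for all $k\ge2$ and
$d\ge1$,
\[
A-3(d+1)\nu\;\le\;P(k,d)\;\le\;\max\{A,\,(2d+1)\nu\}.
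\]
For fixed $k$ we have $A=\Theta\bigl(((1+\sqrt k)/2)^d\bigr)$. The
relative gap between the two bounds is exponentially small in $d$,
uniformly in $k$. For $d\ge2$, $A$ is the exact worst-case price of
anarchy with $k$ players (Corollary~\ref{cor:poa}).

The lower bound holds for a common source and destination, unique
equilibria, and any prescribed rational flow volumes. It uses private
links. If the players may have different sources and destinations, then
two followers give a price of $\Omega((6/5)^d)$ without any private links
(Proposition~\ref{prop:public}).

One follower behaves very differently: $P(1,d)=(1+o(1))d$, and three
links suffice for the lower bound (Proposition~\ref{prop:three} and
Theorem~\ref{thm:one}). For two players with affine latencies the price
is at most $5/4$ in every network (Theorem~\ref{thm:affine}). Finally, if
all links are shared and all players have the same source and
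destination, the worst-case price is $\Theta(d)$ for each fixed $k$
(Theorem~\ref{thm:shared}).

Thus for bounded degree the price is bounded independently of the size of
the network and of the number of players. For unbounded degree it is
unbounded even on three links.

\subsection{Related work}

The closest work is~\cite{GP}; see also Polpinit's thesis~\cite{Pol}.
The upper bound of $1.322$ in~\cite{GP} is in fact proved against the
social optimum. The largest price reported there for non-linear latencies
is $1.169$. Wan~\cite{Wan} studies a selfish leader on two parallel links
with convex latencies. She shows that leading is worth the same to a
player as dividing his flow among independent deputies, and that such a
division never lowers the social cost. Correa and Stier-Moses~\cite{CS}
bound the inefficiency that arises when a leader facing non-atomic
followers uses a heuristic strategy. Most other work on Stackelberg
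routing, for example~\cite{R,S,BHS}, concerns a leader who aims to
minimise the social cost.

The price of anarchy for splittable flow was studied by Cominetti, Correa
and Stier-Moses~\cite{CCS} and by Harks~\cite{H}, who give upper bounds
that depend on the number of players. Roughgarden and
Schoppmann~\cite{RS} determined it when the number of players is
unrestricted. For $d\ge2$ their value is $((1+\sqrt{d+1})/2)^{d+1}$, the
limit of $A$ as $k\to\infty$. We have not seen the closed form for finite
$k$ elsewhere. Bounds on the price of anarchy do not by themselves
determine the price of SSL. A leader's commitment need not be a best
response, and an inefficient Nash equilibrium enlarges the denominator of
our ratio.

We borrow several tools. Our upper bounds adapt the link-by-link use of
variational inequalities in~\cite{CCS,H,RS}, called local smoothness
in~\cite{RS}. Layered instances, in which each agent moves onto the
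resources of the next, are a standard source of lower bounds on the price
of anarchy (e.g.~\cite{BGR,RS}). Our construction adds a mechanism that
keeps the layers undisturbed in the unique Nash equilibrium and disturbs
all of them under every optimal commitment. Equilibria need not be unique
in general~\cite{BFHH}; we prove uniqueness in our instances by the
argument of Orda, Rom and Shimkin~\cite{ORS}. Our two small examples are
based on the networks of Catoni and Pallottino~\cite{CP} and of
Braess~\cite{B}.

\subsection{Model, Notation and Terminology}

A game is played on a finite directed graph by a leader and followers
$1,\dots,k$. A link is either \emph{shared} by all players or
\emph{private} to one. Each player has a source, a destination and a
positive volume of flow. A strategy divides that volume among the simple
source--destination paths available to him, and we identify it with its
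vector of link flows.

We write $x$ for the leader's strategy, $y^i$ for that of follower $i$,
and $f=x+\sum_i y^i$ for the total flow. Link $e$ has latency
$\ell_e(f_e)$. The leader's cost is $C_L=\sum_e x_e\ell_e(f_e)$, the
followers' costs are defined in the same way, and the social cost is
$C=\sum_e f_e\ell_e(f_e)$.

A player who puts flow $g_e$ on link $e$ has \emph{marginal cost}
$\ell_e(f_e)+g_e\ell_e'(f_e)$ there. This is at most $(d+1)\ell_e(f_e)$.
His cost is convex in his own flow, so $g$ is a best response if and only
if he uses only paths of least marginal cost, or equivalently
\begin{equation}\label{eq:vi}
\sum_e\bigl(\ell_e(f_e)+g_e\ell_e'(f_e)\bigr)(g'_e-g_e)\ge0
\quad\text{for each of his strategies }g'.
\end{equation}

\begin{definition}
In a \emph{Nash equilibrium} every player uses a best response. A
\emph{reply} to a commitment $x$ is a profile $y=(y^1,\dots,y^k)$ in which
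every follower uses a best response. An \emph{SSL solution} minimises
$C_L$ among all pairs $(x,y)$ in which $y$ is a reply to $x$.
\end{definition}

Nash equilibria and replies exist by Rosen's theorem~\cite{Rosen}, and
SSL solutions exist by compactness.

\begin{definition}
The \emph{price of SSL} of a game is the largest social cost of an SSL
solution divided by the smallest social cost of a Nash equilibrium (with
$0/0=1$). A game is \emph{determinate} if it has a unique Nash
equilibrium and a unique reply to every commitment.
\end{definition}

For determinate games this is the definition of~\cite{GP}. The lower
bounds in Proposition~\ref{prop:three} and Theorem~\ref{thm:main} come
from determinate games, so our estimates of $P(k,d)$ also hold if
attention is restricted to those.

\section{Bounding the Price of Leadership in General Networks}

Section~\ref{sec:three} gives a small example whose price is close to
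$d$. Section~\ref{sec:properties} explains how to bound the price by
charging the social cost to the leader's own cost. We use this for one
follower in Section~\ref{sec:quick}, for symmetric networks in
Section~\ref{sec:shared}, and in general in Section~\ref{sec:upper}.
Section~\ref{sec:lower} constructs the cascade and completes the proof of
the main theorem.

\subsection{Lower Bound in a Three-Link Network}\label{sec:three}

\begin{proposition}\label{prop:three}
As $d\to\infty$ we have $P(1,d)\ge(1-o(1))d$, even for determinate games
on one shared and two private parallel links.
\end{proposition}

\begin{proof}
Fix $\theta\in(0,\frac12]$. The leader has volume $\theta^2$ and a private
link of constant latency $1+\theta$. The follower has volume $1-\theta^4$
and a private link of constant latency $M=1+d(1-\theta^2)$. The shared
link has latency $f^d$, where $f=x+y\le2$ is its load. The game is
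determinate by Lemma~\ref{lem:unique} below.

Consider the Nash equilibrium. If $x\le\theta^4/2$, then
$f^d\le(1-\theta^4/2)^d$. Otherwise the leader's marginal cost gives
$dxf^{d-1}\le2$, so $f^d\le8/(d\theta^4)$. In either case $f^d\to0$ as
$d\to\infty$. For large $d$ we therefore have $(d+1)f^d<M$, and the
follower avoids his private link. The social cost is at most
$\theta^2(1+\theta)+o(1)$.

After any commitment we have $f\le1$, since $f>1$ would imply
$y>1-\theta^2$ and a marginal cost above $M$. The leader maximises his
saving $x(1+\theta-f^d)$. The choice $x=\theta^2$ saves at least
$\theta^3$, whereas $x\le\theta^4$ saves at most
$\theta^4(1+\theta)<\theta^3$. So an SSL solution has $x>\theta^4$, and
the follower puts at least $x-\theta^4>0$ on his private link.

It follows that $(d+1)f^d\ge M$, so $f^d\ge1-\theta^2$. The saving then
satisfies $\theta^3\le x(\theta+\theta^2)$, that is,
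$x\ge\theta^2/(1+\theta)$. The social cost is at least $M(x-\theta^4)$,
whence
\[
\liminf_{d\to\infty}\frac{P(1,d)}{d}\ge
(1-\theta)\Bigl(\frac1{1+\theta}-\theta^2\Bigr).
\]
Now let $\theta\to0$.\qed
\end{proof}

\subsection{Properties of the Leader and the Followers}
\label{sec:properties}

Let $C_F^*$ be the least total cost of routing the followers' flow when
the leader is absent.

\begin{observation}\label{obs:charge}
If every commitment and reply satisfy $C\le K\,C_L+B\,C_F^*$, where
$K,B\ge0$, then the price of SSL is at most $\max\{K,B\}$.
\end{observation}

\begin{proof}
Take any Nash equilibrium. It consists of a commitment and a reply, so
the leader pays no more in an SSL solution than he does there. The
followers together pay at least $C_F^*$ there. Hence in an SSL solution
$C_L+C_F^*$ is at most the Nash social cost.\qed
\end{proof}

Inequalities of this form can be checked one link at a time. By
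subdividing links, we may assume that each latency is a monomial.

\begin{lemma}\label{lem:local}
Let $Z^1,\dots,Z^k$ be strategies attaining $C_F^*$, and let
$\nu_1,\dots,\nu_k\ge0$. Suppose that for each link $e$, with $\delta$ the
degree of its latency,
\begin{equation}\label{eq:local}
1+\sum_{i=1}^k\nu_i(1+\delta s_i)(z_i-s_i)\le Ks_0+Bz^{\delta+1},
\qquad z=\sum_{i=1}^k z_i,
\end{equation}
for all $s_0,\dots,s_k\ge0$ with sum $1$ and every non-negative multiple
$(z_i)_i$ of $(Z^i_e)_i$. Then every commitment and reply satisfy
$C\le K\,C_L+B\,C_F^*$.
\end{lemma}

\begin{proof}
By~\eqref{eq:vi},
\[
C\le\sum_e\Bigl[f_e\ell_e(f_e)+\sum_i\nu_i
\bigl(\ell_e(f_e)+y^i_e\ell_e'(f_e)\bigr)(Z^i_e-y^i_e)\Bigr].
\]
If $f_e>0$, put $s_0=x_e/f_e$, $s_i=y^i_e/f_e$ and $z_i=Z^i_e/f_e$
in~\eqref{eq:local}, and multiply by $f_e\ell_e(f_e)$. This bounds the
bracket by $Kx_e\ell_e(f_e)+BZ_e\ell_e(Z_e)$, where $Z=\sum_iZ^i$. The
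same bound holds for $f_e=0$ by continuity. Sum over $e$.\qed
\end{proof}

The lemma also applies when there is no leader. In that case it bounds
the price of anarchy by $B$.

\subsection{Quick Upper Bounds for One Follower}\label{sec:quick}

\begin{theorem}\label{thm:one}
$P(1,d)\le d+1$. Hence $P(1,d)=(1+o(1))d$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $Z$ attain $C_F^*$. Fix a link, omit its subscript, and evaluate
$\ell$ and $\ell'$ at $f=x+y$. Convexity gives
$\ell(Z)\ge\ell+(Z-f)\ell'$. Therefore
\begin{align*}
f\ell+(\ell+y\ell')(Z-y)-Z\ell(Z)
&\le x\ell+\ell'\bigl[xy+x(Z-y)-(Z-y)^2\bigr]\\
&\le x\ell+\ell'\bigl[xy+x^2/4\bigr]\\
&\le x(\ell+f\ell')\le(d+1)x\ell.
\end{align*}
Summing over links and using~\eqref{eq:vi} gives $C\le(d+1)C_L+C_F^*$.
Apply Observation~\ref{obs:charge} and Proposition~\ref{prop:three}.\qed
\end{proof}

For affine latencies we do better by comparing the two solutions
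directly.

\begin{theorem}\label{thm:affine}
With two players and affine latencies, the price of SSL is at most $5/4$
in every network.
\end{theorem}

\begin{proof}
Let $\ell_e(f)=a_ef+b_e$, and write
$\langle p,q\rangle=\sum_ea_ep_eq_e$ and $|p|^2=\langle p,p\rangle$. Let
$(x,y)$ be a Nash equilibrium and $(x+u,y+v)$ an SSL solution.

The leader's cost changes by
$\sum_e(\ell_e(x_e+y_e)+a_ex_e)u_e+|u|^2+\langle x+u,v\rangle$. This change
is at most $0$, and its first term is non-negative by~\eqref{eq:vi}. This
gives the first inequality below. The second is the sum of the follower's
conditions~\eqref{eq:vi} at the two solutions.
\begin{equation}\label{eq:two}
|u|^2+\langle x+u,v\rangle\le0,\qquad\langle u+2v,v\rangle\le0.
\end{equation}

Had the follower kept to $y$, his cost would have changed by
$\langle y,u\rangle$. By~\eqref{eq:vi} his best response $y+v$ is cheaper
than that by at least $|v|^2$. So the social cost rises by at most
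$\langle y,u\rangle-|v|^2$. Subtracting twice the first expression
in~\eqref{eq:two} and four times the second, the rise is at most
\[
\sum_ea_e\,(y_eu_e-2x_ev_e-G_e),\qquad G_e=2u_e^2+6u_ev_e+9v_e^2.
\]
We have $G_e=u_e^2+(u_e+3v_e)^2=2(u_e+\frac32v_e)^2+\frac92v_e^2$, so both
$|u_e|$ and $2|v_e|$ are at most $\sqrt{G_e}$. The term for $e$ is thus at
most $a_e((x_e+y_e)\sqrt{G_e}-G_e)\le a_e(x_e+y_e)^2/4$. These terms sum
to at most a quarter of the Nash social cost.\qed
\end{proof}

\subsection{Symmetric Networks}\label{sec:shared}

Call a game \emph{symmetric} if all links are shared and all players have
the same source and destination. Their volumes may differ.

\begin{theorem}\label{thm:shared}
In a symmetric game the price of SSL is at most
$\max\{2d+1,\exp(k-1)\}$. For $d\ge8k$ there is a symmetric game on four
nodes with price at least $d/(16(8k+1)\exp(k))$.
\end{theorem}

\begin{proof}
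Let $p_i$ be follower $i$'s fraction of the followers' volume, and let $Z$
be a total flow attaining $C_F^*$. Use Lemma~\ref{lem:local} with
$Z^i=p_iZ$ and $\nu_i=1/p_i$. We have $\sum_{i\ge1}s_i/p_i\ge1-s_0$, and
$\sum_{i\ge1}s_i^2/p_i\ge(1-s_0)^2$ by the Cauchy--Schwarz inequality. So
the left side of~\eqref{eq:local} is at most
$(2\delta+1)s_0+(k+\delta)z-\delta$. Bernoulli's inequality gives
\[
(k+\delta)z-\delta\le\Bigl(\frac{k+\delta}{1+\delta}\,z\Bigr)^{\delta+1}
\le\exp(k-1)\,z^{\delta+1},
\]
and the upper bound follows. Applied to $k+1$ players and no leader, the
same calculation shows that every Nash equilibrium costs at most
$\exp(k)$ times the social optimum.

For the lower bound take nodes $S,U,V,T$, with source $S$ and destination
$T$. Links $SU$ and $VT$ have latency $f^d$, links $UT$ and $SV$ have
latency $8k$, link $UV$ has latency $0$, and link $ST$ has latency $d$.
The leader has volume $\frac12$, and the followers have $\frac32$ in
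total. Sending one unit along each of $SUT$ and $SVT$ costs $2(8k+1)$. So
every Nash equilibrium costs at most $2(8k+1)\exp(k)$.

Suppose that the leader commits all his flow to $SUVT$. If $SU$ or $VT$
then has load $f\ge1$, some follower has at least $f/(2k)$ on it. His
marginal cost on that link is at least $df^d/(2k)$. It is also at most $d$,
because he could use $ST$. Hence both links have latency at most $2k$, and
the leader pays at most $2k$.

Every other path has latency at least $8k$. So in an SSL solution the
leader sends at least $\frac14$ along $SUVT$. If $ST$ carries at least
$\frac18$, the social cost is at least $d/8$. Otherwise the loads of $SU$
and $VT$ sum to at least $2+\frac14-\frac18$. By convexity the social cost
is then at least $2(17/16)^{d+1}\ge d/8$.\qed
\end{proof}

\subsection{An Upper Bound for Several Followers}\label{sec:upper}

From now on $k\ge2$, so $\gamma>1$. Put
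\[
q(s)=s^2+\frac{(1-s)^2}{k-1},\qquad w^*=\frac{d+1}{\gamma},\qquad
\beta=\frac{k}{(k-1)d}.
\]
Thus $q(s)$ is the least possible sum of squares of $k$ shares of a link,
given that one share is $s$. Both the upper and the lower bound rest on
the identity
\begin{equation}\label{eq:identity}
1+d\,q(s)=\frac w\rho+\beta(w-w^*)^2,\qquad\text{where }w=1+ds.
\end{equation}
To verify it, let $\mu=1+d/k$. Then $1+d\,q(s)=\mu+\beta(w-\mu)^2$,
$w^*=\mu\gamma$ and $\beta\mu=1/(\gamma^2-1)$. It follows that
$\beta[(w-\mu)^2-(w-w^*)^2]=w/\rho-\mu$, as required.

\begin{lemma}\label{lem:scalar}
Let $B=\max\{A,\nu\}$. For $s\in[0,1]$, $z\ge0$ and
$\delta\in\{0,\dots,d\}$,
\[
G(\delta):=1+\nu\bigl[(1+\delta s)z-1-\delta q(s)\bigr]\le Bz^{\delta+1}.
\]
\end{lemma}

\begin{proof}
Let $u=\rho z$. By~\eqref{eq:identity},
$G(d)=1+\gamma w(u-1)-\nu\beta(w-w^*)^2$. Since $\gamma w^*=d+1$,
\[
G(d)-u\bigl(1+d(u-1)\bigr)
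=\gamma(w-w^*)(u-1)-\nu\beta(w-w^*)^2-d(u-1)^2.
\]
The right side is at most $0$, because $4\nu\beta d\ge4\nu\ge\gamma^2$.
Hence
\begin{equation}\label{eq:top}
G(d)\le u\bigl(1+d(u-1)\bigr).
\end{equation}
Now $G$ is affine in $\delta$, with $G(0)=1+\nu(z-1)$. In each of the
following cases we interpolate between $\delta=0$ and $\delta=d$, and use
Bernoulli's inequality.
\begin{enumerate}
\item Suppose $z\le1/\rho$. Then $G(0)\le z\le u$. With~\eqref{eq:top}
this gives
$G(\delta)\le u(1+\delta(u-1))\le u^{\delta+1}\le Az^{\delta+1}$.
\item Suppose $1/\rho\le z\le1$. Then $G(0)\le1\le u^{d+1}$ and
$G(d)\le u^{d+1}$. So $G(\delta)\le Az^{d+1}\le Az^{\delta+1}$.
\item Suppose $z\ge1$. Then $G(0)\le\nu z$, and~\eqref{eq:top} gives
\[
G(d)\le z\bigl[\rho(1+d(\rho-1))+\rho^2d(z-1)\bigr]
\le Az\bigl(1+d(z-1)\bigr).
\]
So $G(\delta)\le Bz(1+\delta(z-1))\le Bz^{\delta+1}$.\qed
\end{enumerate}
\end{proof}

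\begin{lemma}\label{lem:upper}
In every game with $k\ge2$ followers, every commitment and reply satisfy
\[
C\le(2d+1)\nu\,C_L+\max\{A,\nu\}\,C_F^*.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:local} with every $\nu_i=\nu$. Suppose that $s_1$ is
the largest of $s_1,\dots,s_k$, and let $s=s_0+s_1$. Then
\[
\sum_{i\ge1}s_i^2\ge s_1^2+\frac{(1-s)^2}{k-1}\ge q(s)-2s_0.
\]
So the left side of~\eqref{eq:local} is at most
\[
1+\nu\bigl[(1+\delta s)z-(1-s_0)-\delta(q(s)-2s_0)\bigr]
=G(\delta)+(2\delta+1)\nu s_0.
\]
Apply Lemma~\ref{lem:scalar}.\qed
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

It is convenient to describe the instance in terms of resources first,
and to turn it into a network afterwards.

\begin{definition}
A \emph{task game} has finitely many resources, each with a latency
$af^\delta$ where $a>0$ and $1\le\delta\le d$. Every player has finitely
many \emph{tasks}, and divides the positive rational volume of each task
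among its \emph{options}. An option is a set of resources together with a
fixed delay $b\ge0$. Its cost per unit is $b$ plus the latencies of its
resources. We require that
\begin{enumerate}
\item the options of a player, over all his tasks, are pairwise disjoint;
\item each task has at most one \emph{empty} option (one with no
resources);
\item the resources in the leader's options have degree $1$.
\end{enumerate}
\end{definition}

Fixed delays count towards the social cost. By the first condition, the
tasks of a player who uses a best response behave as independent agents.
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:unique}
Suppose that each of finitely many agents divides a volume among options.
Each option is a single resource or is empty, and has a fixed delay. An
agent's options involve distinct resources, and at most one is empty.
Resources have latencies as in a task game and may carry fixed background
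loads. Then the equilibrium is unique.
\end{lemma}

\begin{lemma}\label{lem:network}
Given a task game and a positive rational volume for each player, there
is a network game with those volumes, a common source and destination,
and latencies of degree at most $d$, that has the same price of SSL and
the same price of anarchy. It is determinate if the task game is.
\end{lemma}

\paragraph{The cascade.}
Fix rational numbers $0<s<z<1$ such that
\begin{equation}\label{eq:condition}
(1+ds)z-(d+1)z^{d+1}>1+d\,q(s).
\end{equation}
Apart from those used by the leader, each resource will have a nominal
size and an owner. In the Nash equilibrium the owner is alone on it and
fills a fraction $z$ of that size. We aim at a second state in which it is
full, with the owner holding a share $s$ and the other followers holding
equal shares of the rest.

Put
\[
w=1+ds,\qquad w'=1+d\,\frac{1-s}{k-1},\qquad\tilde w=w-(d+1)z^d.
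\]
Since $1+d\,q(s)=sw+(1-s)w'$, condition~\eqref{eq:condition} implies
$\tilde w>0$ and $\tilde w(z-s)>w'(1-s)$. Choose a rational $c_1>0$ with
$(1-s)c_1\le\frac1{10}$, and then $L_1>0$ with
$(d+1)L_1(z+1/c_1)^d\le\frac1{50}$. Define
\[
c_{j+1}=\frac{z-s}{1-s}\,c_j,\qquad L_{j+1}=\frac{\tilde w}{w'}\,L_j.
\]
The products $L_jc_j$ increase, so $\Sigma_N=\sum_{j=1}^NL_jc_j$ tends to
infinity with $N$.

The game has a resource $e_{j,i}$ for each level $j=0,\dots,N$ and each
$i=1,\dots,k$. The latencies are $\ell_0(f)=f$ on level $0$ and
$\ell_j(f)=L_j(f/c_j)^d$ on level $j\ge1$. Follower $i$ has one task on
each level $j$, of volume $r_0=1$ or $r_j=zc_j$ for $j\ge1$. Its options
are as follows.
\begin{itemize}
\item The \emph{home} option is $\{e_{j,i}\}$, with no fixed delay.
\item If $j<N$, there is an \emph{away} option $\{e_{j+1,i'}\}$ for each
$i'\ne i$. Its fixed delay is $b_0=3$, or $b_j=(d+1)z^dL_j$ for $j\ge1$.
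\item If $j=N$, the only away option is empty and has fixed delay $wL_N$.
\end{itemize}
The leader has one task, of volume $2$. His first option is
$\{e_{0,1},\dots,e_{0,k}\}$, with no fixed delay. His second is empty and
has fixed delay $3k$. This is a task game.

Let $x$ be the leader's flow on his first option. By
Lemma~\ref{lem:unique} the reply is unique, so it is invariant under
permutations of $1,\dots,k$. Thus every task of level $j$ sends the same
amount $t_j$ away and spreads it equally over its away options. A resource
of level $j\ge1$ has load $\phi_j=r_j-t_j+t_{j-1}$. The marginal costs at
home and away are
\begin{align*}
H_0&=x+2(1-t_0),&
H_j&=\ell_j(\phi_j)+(r_j-t_j)\ell_j'(\phi_j)&&(j\ge1),\\
W_N&=wL_N,&
W_j&=b_j+\ell_{j+1}(\phi_{j+1})+\tfrac{t_j}{k-1}\ell_{j+1}'(\phi_{j+1})
&&(j<N).
\end{align*}
The reply is characterised by
\begin{equation}\label{eq:reply}
t_j<r_j\;\Rightarrow\;H_j\le W_j,\qquad\qquad
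t_j>0\;\Rightarrow\;H_j\ge W_j.
\end{equation}

\begin{lemma}\label{lem:nash}
The cascade is determinate, and its Nash equilibrium has social cost
$7k+kz^{d+1}\Sigma_N$.
\end{lemma}

\begin{proof}
Take $x=1$ and every $t_j=0$. Then $H_0=3\le W_0$. For $j\ge1$ we have
$H_j=(d+1)z^dL_j\le W_j$, using $\tilde w>0$ when $j=N$. The leader's
marginal cost is $3k$ on both options. So this is a Nash equilibrium. The
leader pays $5k$, the tasks of level $0$ pay $2k$ in total, and the other
tasks pay $kz^{d+1}\Sigma_N$.

In any Nash equilibrium the followers play the symmetric reply, so the
leader has the same marginal cost on every resource of level $0$. Replace
him by $k$ agents of volume $2$, the $i$th choosing between $e_{0,i}$ and
a fixed delay of $3$. If each puts $x$ on his resource, the profile is
still an equilibrium. By Lemma~\ref{lem:unique} there is only one such
profile.\qed
\end{proof}

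Next we show that the leader starts the cascade in his own interest.

\begin{lemma}\label{lem:trigger}
Every SSL solution of the cascade has $t_0\ge\frac1{10}$.
\end{lemma}

\begin{proof}
The leader pays $k[6+x(x-2-t_0)]$. Since $\phi_1\le r_1+1$, the choice of
$L_1$ ensures that $W_0\le3.02$. If he commits to $x=\frac32$,
then~\eqref{eq:reply} gives $t_0\ge0.24$, and so $x(x-2-t_0)\le-1.11$. On
the other hand, any commitment whose reply has $t_0<\frac1{10}$ gives
$x(x-2-t_0)\ge x(x-2.1)\ge-1.1025$.\qed
\end{proof}

\begin{lemma}\label{lem:spread}
If a reply has $t_0\ge\frac1{10}$, then $\phi_j\ge c_j$ for
$j=1,\dots,N$. In particular the social cost is at least $k\Sigma_N$.
\end{lemma}

\begin{proof}
Define reference values $\bar t_j=(1-s)c_{j+1}$ for $j=0,\dots,N$. Note
that $\bar t_j=(z-s)c_j$ for $j\ge1$. At $t=\bar t$ we have, for every
$j\ge1$,
\[
\phi_j=c_j,\qquad r_j-t_j=sc_j,\qquad H_j=W_j=wL_j.
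\]
For $j<N$ the last equality holds because $b_j+w'L_{j+1}=wL_j$.

We first show that the reply has $t\ge\bar t$. Let
$\Delta_j=\bar t_j-t_j$, so $\Delta_0\le0$. Suppose that the largest of
these numbers is positive, and is attained at $j\ge1$. Then
$\phi_j=c_j+\Delta_j-\Delta_{j-1}\ge c_j$ and $r_j-t_j>sc_j$, so
$H_j>wL_j$. If $j<N$, then
$\phi_{j+1}=c_{j+1}+\Delta_{j+1}-\Delta_j\le c_{j+1}$ and
$t_j<\bar t_j$, so $W_j\le wL_j$. If $j=N$, then $W_j=wL_j$. In both cases
$H_j>W_j$ and $t_j<r_j$, contradicting~\eqref{eq:reply}.

We now prove $\phi_j\ge c_j$ by downward induction on $j$. We have
$W_j\ge wL_j$. For $j=N$ this is the definition, and for $j<N$ it follows
from $\phi_{j+1}\ge c_{j+1}$ and $t_j\ge\bar t_j$. Since $t_j>0$,
\eqref{eq:reply} gives $H_j\ge wL_j$. But $r_j-t_j\le sc_j$, so
$\phi_j<c_j$ would imply $H_j<wL_j$. Hence $\phi_j\ge c_j$, and each
resource of level $j$ contributes at least $L_jc_j$ to the social
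cost.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $d\ge1$, and let $A$ and $\nu$ be as
in~\eqref{eq:constants}. Then
\[
A-3(d+1)\nu\;\le\;P(k,d)\;\le\;\max\{A,\,(2d+1)\nu\}.
\]
For $d\ge50$ the upper bound equals $A$. The lower bound holds even for
determinate games with shared and private links, a common source and
destination, and any prescribed positive rational volumes.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper} and
Observation~\ref{obs:charge}. For $d\ge50$ we have $\gamma\ge1.4$, so
$A\ge1.2^{d+1}\ge(2d+1)(d+1)\ge(2d+1)\nu$.

By Lemmas~\ref{lem:nash}, \ref{lem:trigger} and~\ref{lem:spread}, the
cascade has price at least $\Sigma_N/(7+z^{d+1}\Sigma_N)$. This tends to
$z^{-(d+1)}$ as $N\to\infty$, and Lemma~\ref{lem:network} transfers the
bound to networks. It remains to choose $s$ and $z$.

We may assume $A\ge3(d+1)\nu$, since otherwise there is nothing to prove.
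As $1<w^*<d+1$, there is an $s^*\in(0,1)$ with $1+ds^*=w^*$.
By~\eqref{eq:identity}, condition~\eqref{eq:condition} at $s=s^*$ reads
\[
z-\gamma z^{d+1}>1/\rho.
\]
Let $\varepsilon=2\nu/A$ and $z=(1+\varepsilon)/\rho$. Then
$(1+\varepsilon)^{d+1}\le\exp(2/3)<2$. So $z^{d+1}<2/A<1$ and
$\gamma z^{d+1}<2\gamma/A=\varepsilon/\rho$, which
proves~\eqref{eq:condition}. That condition also implies $z>s^*$, since
$1+d\,q(s)\ge s(1+ds)$. Finally,
\[
z^{-(d+1)}=A(1+\varepsilon)^{-(d+1)}
\ge A\bigl(1-(d+1)\varepsilon\bigr)=A-2(d+1)\nu.
\]
All the conditions on $s$ and $z$ are strict inequalities. We may
therefore replace them by nearby rationals with
$z^{-(d+1)}>A-3(d+1)\nu$.\qed
\end{proof}

The same ingredients identify the constant $A$.

\begin{corollary}\label{cor:poa}
For $k\ge2$ and $d\ge2$, the supremum of the price of anarchy over
simultaneous games with $k$ players is exactly $A$.
\end{corollary}

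\begin{proof}
We have $\rho^d\ge\rho^2\ge2\rho-1=\gamma$, so $A\ge\nu$.
Lemma~\ref{lem:upper} with no leader gives the upper bound.

For the lower bound, \eqref{eq:identity} lets us choose rational $(s,z)$
arbitrarily close to $(s^*,1/\rho)$ with $wz>1+d\,q(s)$. Modify the
cascade as follows. Delete the leader and the resources of level $0$, and
give the tasks of level $0$ volume $\bar t_0$ and only their away options.
Set every $b_j=0$ and $L_{j+1}=L_jw/w'$. Again $\Sigma_N\to\infty$. Now
$t=\bar t$ is a Nash equilibrium of cost at least $k\Sigma_N$. Keeping all
tasks of levels $j\ge1$ at home costs $kz^{d+1}\Sigma_N$ plus a term
independent of $N$. Let $N\to\infty$ and apply Lemma~\ref{lem:network},
whose proof for the price of anarchy does not need a leader.\qed
\end{proof}

\section{Conclusions}

For polynomial latencies we have determined the worst-case price of
selfish Stackelberg leadership in general networks, asymptotically in the
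degree and for every number of followers. It is $(1+o(1))d$ with one
follower. With two or more it equals the worst-case price of anarchy for
that number of players, up to an additive $O(d\min\{k,d\})$.

For small degrees the additive term matters. In particular, the exact
value for affine latencies remains open. For symmetric networks we have
the order of growth in $d$, but not the dependence on $k$. For two
followers and no private links, the base of the exponential lies between
$6/5$ and $(1+\sqrt2)/2\approx1.207$. Lastly, our upper bounds use the
fact that a single leader can secure his Nash cost. When several players
commit in turn, that argument is no longer available.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:unique}}

\begin{proof}
We follow~\cite{ORS}. Let $g$ and $\hat g$ be equilibria with loads $f$
and $\hat f$. Let $\lambda_\tau$ and $\hat\lambda_\tau$ be the least
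marginal costs of agent $\tau$ in them. An agent's marginal cost on a
resource is non-decreasing in its load, and at positive load it is
strictly increasing in his own flow. This has two consequences.
\begin{enumerate}
\item[(a)] If $\lambda_\tau\le\hat\lambda_\tau$ and $f_e\ge\hat f_e$, then
$g^\tau_e\le\hat g^\tau_e$. Otherwise $\tau$ would use $e$ in $g$ at a
marginal cost above $\hat\lambda_\tau$.
\item[(b)] If $\lambda_\tau>\hat\lambda_\tau$, then
$g^\tau_e\ge\hat g^\tau_e$ whenever $f_e\le\hat f_e$ or $e$ is his empty
option. Otherwise $\tau$ would use $e$ in $\hat g$ at a marginal cost of
at least $\lambda_\tau$.
\end{enumerate}
Let $E^+$ be the set of resources with $f_e>\hat f_e$. By (a), or by (b)
and conservation of volume, no agent puts more flow on $E^+$ in $g$ than
in $\hat g$. So $E^+$ is empty, and by symmetry $f=\hat f$.

Now fix $\tau$, and assume without loss of generality that
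$\lambda_\tau\le\hat\lambda_\tau$. By (a), $g^\tau_e\le\hat g^\tau_e$ on
every resource. Suppose that one of these inequalities is strict. Then
$\hat\lambda_\tau>\lambda_\tau$, and $\tau$ must use an empty option in
$g$. Its fixed delay equals $\lambda_\tau$ and is at least
$\hat\lambda_\tau$, a contradiction.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}

\begin{proof}
For a task $\tau$, let $r_\tau$ be its volume and $F_\tau$ the volume
prescribed for its player. Choose $\kappa>0$ so that every
$n_\tau=F_\tau/(\kappa r_\tau)$ is an integer. Let $T(e)$ be the set of
tasks that can use resource $e$. These tasks belong to distinct players.
Replace $e$ by $N_e=\prod_{\tau\in T(e)}n_\tau$ node-disjoint shared
links, called \emph{cells}, indexed by
$\prod_{\tau\in T(e)}\{1,\dots,n_\tau\}$. Each cell has latency
$g\mapsto\ell_e(g/\kappa)/(\kappa N_e)$.

Each player travels from the common source to the common destination
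through a series of stages of his own, one for each of his tasks. The
stage of $\tau$ consists of parallel \emph{lanes}: $n_\tau$ for each
non-empty option, and one for an empty option. Every lane of an option
with fixed delay $b$ starts with a private link of latency
$br_\tau/F_\tau$. Lane number $c$ then passes through all cells of the
option's resources whose $\tau$-coordinate is $c$. All connecting links
are private and have zero latency. A cell lies on at most one lane of each
player, so his paths are exactly the choices of one lane in each stage.

Call a strategy \emph{even} if lanes of the same option carry equal flow.
Let flow $g$ on an option of $\tau$ correspond to total flow
$gF_\tau/r_\tau$ on its lanes. An even strategy then puts $\kappa g$ on
each cell of that option. Thus even profiles correspond bijectively to
profiles of the task game, and every player's cost is preserved.

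The flow that the other players put on a cell does not depend on its
$\tau$-coordinate. So, whatever they do, the cost that the player of
$\tau$ incurs on a lane of a given non-empty option is the same strictly
convex function of his flow on it. Hence every best response is even. It
follows that the Nash equilibria of the two games correspond, as do the
replies to even commitments. By convexity, evening out all strategies does
not raise the social cost, so the optimal costs agree too.

Finally, consider an uneven commitment. The leader's cells have linear
latency, and a follower's lane through the cells of such a resource meets
every value of the leader's coordinate equally often. Evening out the
commitment therefore leaves the followers' cost functions, and hence their
replies, unchanged. It strictly lowers the leader's cost. So the SSL
solutions correspond, and determinacy is preserved.\qed
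\end{proof}

\subsection{An Exponential Lower Bound without Private Links}

\begin{proposition}\label{prop:public}
As $d\to\infty$, there are determinate games with two followers and only
shared links whose price of SSL is $\Omega((6/5)^d)$. Each of the three
players has his own source and destination.
\end{proposition}

\begin{proof}
Take $k=2$, $s=\frac23+\frac2{3d}$, $z=\frac{1+s}2=\frac56+\frac1{3d}$ and
$c_1=1/(10z)$. Then $(1+ds)z-1-d\,q(s)=(1-s)/2$, so~\eqref{eq:condition}
holds for large $d$. Also $z^{-(d+1)}=\Omega((6/5)^d)$.

For $k=2$ the followers' tasks form two identical chains. Keep one of
them, with resources $e_0,\dots,e_N$, and reduce the leader's fixed delay
to $3$. Task $j$ has home $e_j$ and, for $j<N$, away resource $e_{j+1}$.
One follower owns the even tasks and the other the odd ones.
Lemmas~\ref{lem:nash}--\ref{lem:spread} apply with all costs halved. Put
$r_{-1}=1$ and $n_j=r_{j-1}/r_j$, so that $n_0=1$, $n_1=10$ and $n_j=2$
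for $j\ge2$.

Replace $e_j$ by a block $B_j$ of $n_j$ node-disjoint cells, each of
latency $g\mapsto r_j\ell_j(r_{j-1}g)$. Add nodes $v_0,\dots,v_{N+2}$, and
arrange nodes and blocks in the order $v_0,B_0,v_1,B_1,\dots$, with
$B_{N+1}$ empty. The lanes of task $j$ run from $v_j$ to $v_{j+2}$ if $j$
is even, and from $v_{j+2}$ to $v_j$ if $j$ is odd. There is one home lane
through each cell of $B_j$, and one away lane through all cells of
$B_{j+1}$ in series. The first link of the away lane has latency $r_j$
times the option's fixed delay. All other connecting links have zero
latency.

Both followers have volume $1$. One travels from $v_0$ to the last even
node, and the other from the last odd node to $v_1$. The leader has volume
$2$ and a new source and destination. These are joined by a link of
latency $3$, and by zero-latency links through the cell of $B_0$. He has
no other simple path.

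We claim that a follower's best response uses only his own lanes. Any link
that jumps over $v_j$ in the above order belongs to task $j-1$. It
therefore runs against the direction of travel of the follower whose nodes
have the parity of $j$. So a simple path of that follower visits his nodes
in order. Between $v_j$ and $v_{j+2}$ it stays within $B_j$, $v_{j+1}$ and
$B_{j+1}$.

Such a segment can pass through $v_{j+1}$ only by meeting both blocks. If
it avoids $B_j$, it is the away lane. If it meets $B_j$ and is not a home
lane, it contains a cell of $B_j$ and at least one other cell. Moving its
flow to the home lane through the former cell strictly lowers the
follower's cost. This proves the claim.

For $j\ge1$, the other follower thus loads all cells of $B_j$ equally. By
strict convexity the home lanes of task $j$ carry equal flow. A flow $g$
on $e_j$ in the task game now corresponds to $g/r_{j-1}$ on each cell of
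$B_j$, and all costs agree. Replies, Nash equilibria and SSL solutions
therefore correspond to those of the chain. Taking $N$ large completes the
proof.\qed
\end{proof}

\end{document}
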